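# Dynamic Revenue Sharing with Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that keeps a fixed share of its sales cares about revenue and about the number of items sold. Balseiro et al. showed how to run such a platform when the share is enforced on average, assuming that sellers declare their costs honestly. For strategic sellers and arbitrary distributions, constant-factor guarantees are known for gains from trade, but they do not carry over to these objectives.

We give one rule that serves them all. Types are independent, bounded and single-parameter, with known distributions. The rule keeps an efficient trade only if it survives every worsening of the two traders' quantiles by factors whose product is $e$. It is truthful in dominant strategies and has no expected deficit. In every downward-closed matching market, it retains a $1/e^2$ fraction of what the efficient allocation achieves, simultaneously for all nonnegative objectives that add over trades and are monotone in the traders' types. For the number of trades, no mechanism can guarantee more than $1/e$. When a deal needs up to $k$ parties, the best simultaneous guarantee is $e^{-\Theta(k)}$.

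As a consequence, for every share $\alpha$, a second price exchange that enforces the share in expectation can truthfully obtain $1/e^2$ of the profit, payout and match rate of the best fixed-share reserve policy that *observes* the cost. If the share is enforced in each auction, the profit fraction can be as low as $O(1/\log(1/\alpha))$.

## 1 Introduction

Advertising exchanges, online retailers and ride-hailing services sell on behalf of others and promise to keep at most a fraction $\alpha$ of the proceeds. The simplest way to honor this promise is the *naïve policy*:

- the seller declares a cost $c$;
- the exchange runs a second price auction with the best reserve that is at least $c/(1-\alpha)$;
- the seller receives a $1-\alpha$ fraction of the price.

Balseiro, Lin, Mirrokni, Paes Leme and Zuo [2] observed that the promise only has to hold in aggregate, and found the policy that best uses this freedom. They evaluate policies by profit, payout, revenue, match rate and buyers' values. Their analysis takes the declared cost at face value, and they leave open the design of revenue sharing under incentives.

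Incentives matter even for the naïve policy, since a seller can inflate her cost to raise the reserve. The obstacle is the one found by Myerson and Satterthwaite [16]: with private information on both sides, some worthwhile sales must be given up. How much of the *gains from trade* must be lost is now well understood [8, 13]. That theory does not say how many *sales* must be lost, or how much commission.

The questions are different. Let the buyer's value be $K+1$, or $2K+1$ with probability $1/K$. Independently, let the seller's cost be $K$, or $0$ with probability $1/K$. Every pair should trade. The random-offerer mechanism, which always obtains a constant fraction of the gains from trade, sells here with probability at most $2/K$, because each common type holds out for the rare one. In other instances, every posted price makes only a vanishing fraction of the worthwhile sales (Section 5).

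We show that a constant fraction of the sales can always be saved, and that a single mechanism does so for all monotone objectives at once.

### 1.1 Our Results and Techniques

Throughout, distributions are known and bounded, and each trader has one private number. Types are independent, except that bids within a single-seller auction may be correlated. Regularity is needed only in Corollary 4.4(c).

**Single Period Revenue Sharing.** Suppose the share must hold in every auction. Then a truthful exchange may earn only an $O(1/\log(1/\alpha))$ fraction of the profit of the naïve policy with observed costs (Theorem 3.1).

**Multi Period Revenue Sharing.** Our main result is the *margin rule* (Theorem 4.1). Take one buyer and one seller whose value $V$ and cost $C$ are continuously distributed with the same interval as support. On reports $v\ge c$, the rule trades exactly when
$$\Pr[V\ge y]\Pr[C\le y]\ \ge\ e\cdot\Pr[V\ge v]\Pr[C\le c]\qquad\text{for all }y\in[c,v].$$
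The rule uses only ranks. Given that trade occurs, the buyer's threshold price stochastically dominates the seller's, so there is no expected deficit. The rule also keeps a $1/e^2$ fraction of the efficient trades *inside every monotone event*, which gives the simultaneous guarantee.

The proof is geometric. Deficits come from concave corners of the trading region. The margin cuts across each such corner and leaves a triangle of profitable trades that is large enough to pay for it.

For second price auctions, we obtain $1/e^2$ of the naïve policy in all five metrics of [2], for every $\alpha$ (Theorem 4.2). The guarantee for monotone objectives extends with the same constant to downward-closed matching markets (Theorem 4.3). A different argument gives $e^{-7k}$ for deals among at most $k$ parties (Theorem 4.5).

**Comparative Analysis.** No mechanism guarantees more than $e^{-(k-1)}$ of the efficient number of deals, and the factor $e$ in the margin rule cannot be lowered. The optimal known-cost policies of [2] cannot be approximated within any constant, which is why we use the naïve policy as the benchmark. We do not close the gap between $1/e^2$ and $1/e$.

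**Prefix Policy.** When periods are independent and each seller appears once, the share can be enforced surely at all times, at an additional cost of $O(\sqrt T)$ over $T$ auctions (Theorem 6.1).

### 1.2 Related Work

**Revenue Sharing.** Gomes and Mirrokni [10] characterize when a constant share is optimal. Niazadeh, Yuan and Kleinberg [17] approximate the intermediary's optimal profit by affine fees, under assumptions on virtual values or hazard rates. Dynamic double auctions [3] approach the first best by linking many independent reports of the same traders. Our mechanisms do not link reports, so they also apply to occasional sellers.

**Gains from Trade.** Deng, Mao, Sivan and Wang [8] gave the first constant approximation to first-best gains from trade for arbitrary independent distributions, and Fei [9] improved it. The tight ratio is $1/2$ [13]. Babaioff, Rubinstein, Tan and Wang [1] obtained a constant for matching markets. The ratio $1/2$ is now known there [4, 14] and in multidimensional markets [6].

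For gains from trade alone, these constants are better than ours (apart from the original $1/8.23$ of [8]). Trade reduction [12] gives up at most one efficient trade in a double auction, which gives no guarantee in a thin market. We know of no earlier constant guarantee, for arbitrary distributions, for the number of trades or for all monotone objectives.

**Borrowed Tools.** The decomposition of a matching market into monotone regions, one per edge, and the stability of partners come from [1, 4]. Bei, Wu and Zhou [5] contract such a region by factors $(e^{-h},e^{-(1-h)})$ and average over $h$ to bound one-sided profits. Our trading region is the *intersection* of the same contractions. We also use Myerson's ironing [15], a charging argument of Hartline and Roughgarden [11], and a variant of the bank account of [2].

## 2 Preliminaries

**Setting.** One item arrives in each period $t=1,\dots,T$. It has a cost $c$, known only to its seller, and highest and second-highest bids $b^{\mathsf f}\ge b^{\mathsf s}$. All of these lie in $[0,H]$. The bids may be correlated with each other but are independent of $c$. The distributions are the same in every period, and quantities are per period unless stated otherwise.

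**Mechanism.** The seller reports a cost. The exchange runs a second price auction with a possibly random reserve, and may accept a bid equal to the reserve at random. It collects $x$ and pays the seller $p$. For a share $\alpha\in(0,1)$, a *single period* scheme must satisfy $p\ge(1-\alpha)x$ in each auction. A *multi period* scheme must satisfy $\mathbb E[p]\ge(1-\alpha)\mathbb E[x]$.

**Naïve Revenue Sharing Scheme.** Our benchmark observes $c$, uses the lowest revenue-maximizing reserve among those that are at least $c/(1-\alpha)$, and pays $(1-\alpha)x$. We denote its expected profit by $J^N$.

**Strengths and Thresholds.** Each trader has a *signed value*, which is negative for a seller. We write it as $v_i(s_i)$, where $v_i$ is bounded, nondecreasing and right-continuous on $[0,\infty)$, and the *strengths* $s_i$ are independent standard exponential variables. Thus $e^{-s_i}$ is the trader's quantile. At an atom, the exchange draws the quantile uniformly from the atom's interval. We write $|s|=\sum_i s_i$.

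A set $U\subseteq[0,\infty)^k$ is an *up-set* if it is closed under increasing coordinates. Its thresholds are
$$\tau_i(s_{-i})=\inf\{y\ge 0:(y,s_{-i})\in U\}.$$
The *threshold mechanism* of $U$ executes a deal when $s\in U$ and then charges trader $i$ the amount $v_i(\tau_i)$. It is truthful in dominant strategies and ex post individually rational. In particular, every sale pays the seller at least her cost. Its expected budget is
$$B(U)=\sum_i\mathbb E\big[e^{-\tau_i}v_i(\tau_i)\big],\tag{1}$$
where an infinite threshold contributes zero.

For any up-set $D$ and any nonnegative nondecreasing function $w$, a change of variables gives
$$\mathbb E\big[w(s)\mathbf 1\{s\in D+\mathbf 1\}\big]=e^{-k}\,\mathbb E\big[w(s+\mathbf 1)\mathbf 1\{s\in D\}\big]\ \ge\ e^{-k}\,\mathbb E\big[w(s)\mathbf 1\{s\in D\}\big],\tag{2}$$
where $D+\mathbf 1$ is the translate of $D$ by the all-ones vector.

## 3 Single Period Revenue Sharing Scheme

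We first show that accounting auction by auction admits no guarantee that is uniform in $\alpha$.

**Theorem 3.1.** *For every $\alpha\le 1/2$ there is an instance with one buyer in which every single period scheme that is truthful and individually rational for the seller, even just in expectation over the bid, earns at most $16J^N/\log_2(1/\alpha)$.*

Serving an expensive seller creates an information rent for all cheaper ones. The exchange could recover these rents by keeping more than $\alpha$ on some sales, but the single period constraint forbids this.

## 4 Multi Period Revenue Sharing Scheme

### 4.1 The Margin Rule

Consider a buyer with value $v(s_1)$ and a seller with cost $c(s_2)$, so that $c$ is nonincreasing. Let $D\subseteq[0,\infty)^2$ be an up-set of trades that we would like to make, and let $\bar D$ be its closure. The *margin rule* trades on
$$D^\circ=\big\{s:\ s-(h,1-h)\in\bar D\ \text{ for all }h\in[0,1]\big\}.$$
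In words, the trade must survive the loss of one unit of strength, however that loss is divided between the traders.

**Theorem 4.1.** *Suppose that $v(s_1)\ge c(s_2)$ on the up-set $D$. Then:*

1. *$D^\circ$ is a closed up-set and $D+\mathbf 1\subseteq D^\circ\subseteq D$.*
2. *In the threshold mechanism of $D^\circ$, conditional on trade, the price paid by the buyer stochastically dominates the price received by the seller. In particular, $B(D^\circ)\ge0$.*
3. *For every nonnegative nondecreasing $w$, we have $\mathbb E[w\mathbf 1_{D^\circ}]\ge e^{-2}\,\mathbb E[w\mathbf 1_D]$.*

With $D=\{v\ge c\}$ and $w=1$, the mechanism trades with probability at least $\Pr[v\ge c]/e^2$. The choice $w=\mathbf 1\{v-c\ge y\}$ gives the same fraction of the trades with surplus at least $y$, for every $y\ge0$. The mechanism does not depend on $w$.

### 4.2 Second Price Auctions

To return to the exchange, we treat the whole auction as one buyer, whose value is the average price per sale, net of the share.

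**Theorem 4.2.** *For every $\alpha\in(0,1)$ and every instance of Section 2, there is a multi period scheme with the following properties.*

1. *It is truthful in dominant strategies for the seller and the buyers, and each sale pays the seller at least her cost.*
2. *Its expected profit is exactly $\alpha$ times its expected revenue.*
3. *Its expected profit, payout, revenue, match rate and buyers' value are each at least $1/e^2$ times those of the naïve scheme that observes the cost.*

Here buyers' value is the winning bid when the item is sold, and zero otherwise. The seller receives her threshold price on each sale, plus a fixed rebate in each period. Individual auctions may run at a loss. The scheme keeps no state, so the theorem also holds for a returning seller whose costs are correlated over time.

### 4.3 Many Sellers

A *market* has finitely many traders and a collection of *deals*, each of which is a set $J$ of traders. The feasible outcomes form a downward-closed family $\mathcal F$ of sets of pairwise disjoint deals. In a *matching market*, every deal consists of one buyer and one seller.

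A seller's signed value is minus her cost. A buyer with value $u_i(s_i)$ gets signed value $(1-\alpha)u_i(s_i)$ and is charged $u_i(\tau_i)$. A nonnegative expected budget in signed values then means that sellers receive at most $1-\alpha$ of the expected revenue. A fixed rebate makes the exchange's share exactly $\alpha$. We also allow $\alpha=0$, which is ordinary budget balance in expectation.

A deal is *covered* if its signed values have a nonnegative sum. A measurable rule $M(s)\in\mathcal F$ is *admissible* if

- it executes only covered deals, and
- a deal remains executed when one of its members becomes stronger.

The *efficient rule* maximizes the sum of signed values, breaking ties by a fixed order that favors more deals. It is admissible, because strengthening a winner adds the same amount to every outcome that serves her and so leaves the selected outcome unchanged.

A *monotone objective* is the expected sum of weights $w_J(s)\ge0$ over executed deals, where $w_J$ is nondecreasing in the strengths of the members of $J$.

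**Theorem 4.3.** *For every matching market and admissible rule $M$, there is a dominant-strategy truthful, ex post individually rational mechanism with nonnegative expected budget that achieves at least $1/e^2$ of the value of $M$ in every monotone objective simultaneously. It executes only deals chosen by $M$.*

A buyer is *regular* if $e^{-\tau}u_i(\tau)=\int_\tau^\infty\varphi_i(s)e^{-s}ds$ for all $\tau$, for some nondecreasing virtual value $\varphi_i$.

**Corollary 4.4.** *Each of the following is achieved by a mechanism as in Theorem 4.3.*

*(a) In any matching market: $1/e^2$ of the efficient rule's number of trades and $1/e^2$ of its surplus, simultaneously.*

*(b) If $\mathcal F$ consists of all matchings of a bipartite graph: $1/(2e^2)$ of the expected size of a maximum matching of covered pairs.*

*(c) If in addition the buyers are regular: $1/(2e^2)$ of the revenue of any mechanism that observes all costs, is truthful and individually rational for buyers, and executes only covered deals.*

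### 4.4 Deals with More Than Two Parties

Some platforms need several parties for each sale, such as a customer, a restaurant and a courier.

**Theorem 4.5.** *Suppose that every deal has at most $k\ge2$ members, and let $M$ be admissible. There is a lottery over two dominant-strategy truthful, ex post individually rational mechanisms that has nonnegative expected budget and achieves at least $e^{-7k}$ of the value of $M$ in every monotone objective simultaneously.*

The first mechanism keeps a deal if it survives rounding its members' strengths down to integers. The second maximizes profit. We show that the deficit of the first is at most $e^{O(k)}$ times the profit of the second.

## 5 Comparative Analysis

We first bound what any mechanism can do.

**Proposition 5.1.** *Let $\varepsilon>0$, and consider all Bayesian incentive compatible, interim individually rational mechanisms.*

*(a) For every $k\ge2$ there is a market with a single $k$-party deal in which every such mechanism with no expected deficit trades at most $e^{-(k-1)}+\varepsilon$ times as often as the efficient rule.*

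*(b) There is a share $\alpha$ and an instance of Section 2 in which every such mechanism earns at most $(1/e+\varepsilon)J^N$.*

So the exponential dependence in Theorem 4.5 is necessary, and the uniform constants in Theorems 4.1–4.3 are within a factor $e$ of optimal.

For $k=2$, the instance in (a) has efficient region $\{s_1+s_2\ge L\}$ with $L$ large. This region has probability $(1+L)e^{-L}$, while a posted price sells with probability at most $e^{-L}$. A margin of $\theta$ in place of $1$ would retain a fraction tending to $e^{-\theta}$. Hence no margin $\theta<1$ avoids a deficit on all instances.

We next explain the choice of benchmark. With observed costs, the optimal policies of [2] lower the share on sales with thin margins. This cannot be imitated truthfully.

**Proposition 5.2.** *For every $\alpha\in(0,1)$, the optimal single period profit with observed costs can exceed the profit of every truthful, individually rational mechanism by an arbitrarily large factor.*

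The same then holds for the optimal multi period profit with observed costs, which is at least as large.

## 6 Prefix Revenue Sharing Policy

Theorem 4.2 meets the share in expectation. A contract may instead require that, at every moment, sellers as a group have received at least $1-\alpha$ of the revenue so far. Refunding a seller after her own auction would change her incentives, so we fund the account beforehand.

**Algorithm 1: Truthful prefix policy**

1. Set the account $A\leftarrow0$.
2. For $t=1,\dots,T$:
   - Pay the arriving seller $((1-\alpha)H-A)^+$ and add this amount to $A$.
   - Run the scheme of Theorem 4.2 without its rebate, collecting $x_t$ and paying $p_t$.
   - Set $A\leftarrow A+p_t-(1-\alpha)x_t$.

**Theorem 6.1.** *Suppose that periods are independent and each seller appears once. Algorithm 1 is truthful in dominant strategies, pays at least the cost on every sale, and satisfies the revenue sharing constraint on every prefix of every sample path. Its expected total profit is at least*
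$$TJ^N/e^2-H(1+2\sqrt T).$$

## References

[1] M. Babaioff, A. Rubinstein, X. Tan, K. Wang. Approximating gains-from-trade in matching markets. 2026.

[2] S. Balseiro, M. Lin, V. Mirrokni, R. Paes Leme, S. Zuo. Dynamic revenue sharing. NIPS 2017.

[3] S. Balseiro, V. Mirrokni, R. Paes Leme, S. Zuo. Dynamic double auctions: Towards first best. SODA 2019.

[4] X. Bei, B. Li, W. Wu, S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724.

[5] X. Bei, W. Wu, S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997.

[6] D. Bergemann, Y. Cai, K. Wang, J. Wu, R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

[7] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[8] Y. Deng, J. Mao, B. Sivan, K. Wang. Approximately efficient bilateral trade. STOC 2022.

[9] Y. Fei. Improved approximation to first-best gains-from-trade. WINE 2022.

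[10] R. Gomes, V. Mirrokni. Optimal revenue-sharing double auctions with applications to ad exchanges. WWW 2014.

[11] J. Hartline, T. Roughgarden. Simple versus optimal mechanisms. EC 2009.

[12] R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory*, 1992.

[13] Z. Liu, Y. Qin, Z. Ren, Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.

[14] Z. Liu, Y. Qin, Z. Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702.

[15] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[16] R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

[17] R. Niazadeh, Y. Yuan, R. Kleinberg. Simple and near-optimal mechanisms for market intermediation. WINE 2014.

## A Proof of Results

### A.1 Proof of Theorem 3.1

Let $L=\lfloor\log_2(1/\alpha)\rfloor$ and $b_l=1+\alpha2^l\le2$ for $l=0,\dots,L$. The bid takes these values, with $\Pr[b\ge b_l]=2^{-l}$. The cost is $c_l=(1-\alpha)b_l$ with probability $2^l/Z$, where $Z=\sum_l2^l$. Using reserve $b_l$ for cost $c_l$ shows that $J^N\ge\alpha(L+1)/Z$.

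Fix a scheme. For seller type $l$, let $q_l,R_l,U_l,\pi_l$ be the sale probability, the expected revenue, the seller's expected utility and the exchange's expected profit. Put $y_l=2^lq_l$. The share constraint gives $\pi_l\le\alpha R_l\le2\alpha q_l$.

A reserve that sells with probability $q$ raises at most $q+\alpha$. Hence $R_l\le q_l+\alpha$, and
$$R_l-c_lq_l\le\alpha+\big(\alpha-(1-\alpha)\alpha2^l\big)q_l\le2\alpha-\alpha y_l/2.$$
Truthfulness gives $U_{m-1}\ge U_m+(c_m-c_{m-1})q_m\ge U_m+\alpha y_m/4$, and individual rationality gives $U_L\ge0$. Therefore
$$\pi_l=R_l-c_lq_l-U_l\le2\alpha-\frac\alpha4\sum_{m\ge l}y_m .$$
If some $\pi_l$ is positive, let $l^*$ be the smallest such index. Then $\sum_{m\ge l^*}y_m<8$, so the expected profit is at most $\sum_{m\ge l^*}2\alpha y_m/Z<16\alpha/Z$. Finally, $L+1\ge\log_2(1/\alpha)$. ∎

### A.2 Proof of Theorem 4.1

The set $D^\circ$ is an intersection of translates of $\bar D$, so it is a closed up-set. It contains $D+\mathbf 1$ because $s-(h,1-h)\ge s-\mathbf 1$. Taking $h=1/2$ shows that every point of $D^\circ$ dominates a point of $D$. This proves part 1, and part 3 follows from (2).

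For part 2, write $E=D^\circ$ and assume that $D$ is nonempty. By right-continuity, $v\ge c$ holds on $\bar D$, so we may assume that $D$ is closed. Let $\tau_1,\tau_2$ be the thresholds of $E$. We claim that for every $z\in[0,\infty)^2\setminus D$,
$$\Pr[E,\ \tau_1\le z_1]+\Pr[E,\ \tau_2\le z_2]\le\Pr[E].\tag{3}$$

**Step 1 (reduction to a boundary point).** The left side of (3) is nondecreasing in $z$. Move $z$ in the direction $(1,1)$ until it first meets $D$. It suffices to prove (3) at this new point, which satisfies
$$z\in D,\qquad z-(\varepsilon,\varepsilon)\notin D\ \text{ for all }\varepsilon>0.$$

Let $a_1=\inf\{x:z+(x,0)\in E\}$ and $a_2=\inf\{x:z+(0,x)\in E\}$. Since $E$ is closed, $\tau_2(s_1)\le z_2$ holds exactly when $s_1\ge z_1+a_1$, and symmetrically for $\tau_1$. So the two events on the left of (3) are
$$A_i=E\cap\{s_i\ge z_i+a_i\},\qquad i=1,2.$$
If some $a_i$ is infinite, then $A_i$ is empty and (3) holds. Otherwise, by symmetry, assume $a_1\le a_2$.

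We have $a_1\ge1$. Indeed, if $z+(x,0)\in E$ with $0\le x<1$, then the choice $h=(1+x)/2$ puts $z-\frac{1-x}2(1,1)$ in $D$, a contradiction.

**Step 2 (a segment in $D$).** We show that $z+(u,y)\in D$ whenever $u\in[-1,1]$ and $y=a_2-1-u$. Note that $y\ge-1$.

- If $u\le0$, apply the definition of $E$ to $z+(0,a_2)\in E$ with $h=-u$.
- If $u>0$ and $y\ge0$, the point dominates $z\in D$.
- If $u>0$ and $y<0$, apply the definition to $z+(a_1,0)\in E$ with $h=1+y$. This gives $z+(a_1-1-y,\,y)\in D$, and $a_1-1-y\le a_2-1-y=u$.

**Step 3 (a triangle in $E$).** For $x,h\in[0,1]$, the point $z+(x,a_2-x)-(h,1-h)$ is the point of Step 2 with $u=x-h$. Hence $z+(x,a_2-x)\in E$, and $E$ contains the triangle
$$\Delta=\{z+(x,y):\ 0\le x<1,\ a_2-x\le y<a_2\}.$$
Since $a_1\ge1$, the triangle is disjoint from $A_1\cup A_2$. Moreover,
$$\Pr[\Delta]=e^{-|z|}\int_0^1e^{-x}\big(e^{x-a_2}-e^{-a_2}\big)dx=e^{-|z|-a_2-1}\ge e^{-|z|-a_1-a_2}=\Pr[A_1\cap A_2].$$
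Thus $\Pr[A_1]+\Pr[A_2]\le\Pr[A_1\cup A_2]+\Pr[\Delta]\le\Pr[E]$, which proves (3).

**Step 4 (prices).** Fix a price $\rho$, and let $I_1=\{x\ge0:v(x)\le\rho\}$ and $I_2=\{x\ge0:c(x)>\rho\}$. These are initial intervals of $[0,\infty)$, and $I_1\times I_2$ is disjoint from $D$. Letting $z$ increase through $I_1\times I_2$ in (3) gives
$$\Pr[E,\ v(\tau_1)\le\rho]+\Pr[E,\ c(\tau_2)>\rho]\le\Pr[E].$$
This also holds trivially if either interval is empty. Equivalently,
$$\Pr[E,\ c(\tau_2)>\rho]\le\Pr[E,\ v(\tau_1)>\rho]\qquad\text{for every }\rho,$$
which is the stated dominance. ∎

### A.3 Proof of Theorem 4.2

**Step 1 (the auction as one buyer).** Write $b^{\mathsf f}=\beta(s_1)$, where $s_1$ is the strength of the highest bid. *Reserve level* $\tau$ sells when $s_1\ge\tau$, at price $\max(\beta(\tau),b^{\mathsf s})$. Let $R(\tau)$ be its expected revenue, with $R(\infty)=0$. Let $v(\tau)=e^\tau R(\tau)\ge\beta(\tau)$ be the average price per sale. Any ordinary reserve can be raised to some $\beta(\tau)$ without changing the sales, so reserve levels suffice to describe the naïve scheme.

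The function $v$ is nondecreasing. To see this, let $\tau<\tau'$. When $s_1\in[\tau,\tau')$, the price under $\tau$ is at most $\beta(\tau')\le v(\tau')$. When $s_1\ge\tau'$, it is at most the price under $\tau'$. Averaging gives $v(\tau)\le v(\tau')$.

The function $v$ is also bounded and right-continuous. Hence $R$ is upper semicontinuous on $[0,\infty]$, and
$$R(\tau+1)\ge R(\tau)/e.\tag{4}$$

So $R$ has a smallest maximizer on every closed interval. This maximizer is nondecreasing in both endpoints of the interval. Otherwise, the two maximizers being compared would both lie in both intervals, contradicting the minimality of the larger one.

**Step 2 (the scheme).** The naïve reserve level $\sigma(s_2)$ is the smallest maximizer of $R$ on $\{\tau:(1-\alpha)\beta(\tau)\ge c(s_2)\}\cup\{\infty\}$. It is nonincreasing in $s_2$. Put $\sigma(s_2)=\infty$ for $s_2<0$.

The set $D=\{s:s_1\ge\sigma(s_2)\}$ is an up-set on which $(1-\alpha)v(s_1)\ge c(s_2)$. Let $\tau_1,\tau_2$ be the thresholds of $D^\circ$. Since $D+\mathbf 1\subseteq D^\circ$, we have $\tau_1(s_2)\le\sigma(s_2-1)+1$. The scheme uses the reserve level
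$$r(s_2)=\text{the smallest maximizer of }R\text{ on }\big[\tau_1(s_2),\ \sigma(s_2-1)+1\big].$$
By Step 1, $r$ is nonincreasing. So the sales form an up-set $U=\{s:s_1\ge r(s_2)\}$ with $D+\mathbf 1\subseteq U\subseteq D^\circ$.

On a sale, the seller is paid her threshold price $p$ for $U$. The buyers face a second price auction whose reserve does not depend on their bids. This proves part 1.

**Step 3 (the share).** Since $U\subseteq D^\circ$ and costs are nonnegative, the seller's threshold payment under $U$ is at most that under $D^\circ$. Theorem 4.1, applied to the value function $(1-\alpha)v$, gives
$$\mathbb E[p]\le\mathbb E[\mathbf 1_{D^\circ}c(\tau_2)]\le(1-\alpha)\mathbb E[\mathbf 1_{D^\circ}v(\tau_1)]=(1-\alpha)\mathbb E[R(\tau_1)]\le(1-\alpha)\mathbb E[R(r)].$$
Pay the nonnegative constant $(1-\alpha)\mathbb E[R(r)]-\mathbb E[p]$ as a rebate in every period. This does not affect incentives, and it proves part 2.

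**Step 4 (the metrics).** By the choice of $r$ and by (4),
$$\mathbb E[R(r(s_2))]\ge e^{-1}\,\mathbb E\big[\mathbf 1\{s_2\ge1\}R(\sigma(s_2-1))\big]=e^{-2}\,\mathbb E[R(\sigma(s_2))].$$
This covers revenue, and hence profit and payout. Match rate and buyers' value follow from $D+\mathbf 1\subseteq U$ and (2), with $w=1$ and $w=\beta(s_1)$. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

For a deal $J$ and fixed strengths $s_{-J}$ of the other traders, let
$$D_J(s_{-J})=\{s_J:J\in M(s)\}.$$
By admissibility, this is an up-set on which $J$ is covered. Execute $J$ when $s_J\in D_J(s_{-J})^\circ$. The executed deals form a subset of $M(s)$, so the outcome is feasible.

Fix a trader $i$ and all other reports. At most one deal containing $i$ is ever chosen by $M$ as her report varies. Indeed, if $J$ is chosen at one report and $J'$ at a higher one, then both are chosen at the higher one, and disjointness forces $J=J'$. So $i$ faces the threshold mechanism of a single deal, and the mechanism is truthful and individually rational.

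Conditioning on $s_{-J}$ does not change the distribution of $s_J$. Apply Theorem 4.1 conditionally and sum over $J$. This proves the theorem.

Part (a) of the corollary is the case of the efficient rule. In (b), the efficient rule selects a maximal matching of covered pairs, which has at least half the maximum size.

For (c), let $M$ discard the buyers with $\varphi_i<0$ and apply the efficient rule to the rest. This rule is admissible, and its whole matching is the same at all winning reports of a given trader. Its threshold revenue has expectation
$$Q=\mathbb E\sum_{i\in M}\varphi_i=\mathbb E\sum_{i\in M}\varphi_i^+,$$
where the sums are over served buyers. The weights $\varphi_i^+$ define a monotone objective, so our mechanism has revenue at least $Q/e^2$.

A benchmark mechanism with matching $M^*$ has revenue at most $\mathbb E\sum_{i\in M^*}\varphi_i^+$ [15]. Buyers served by both $M^*$ and $M$ contribute at most $Q$.

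Consider a buyer $i$ with $\varphi_i>0$ who is served only by $M^*$, with partner $j$. By maximality, $M$ matches $j$ to some buyer $i'$. At every winning report of $i'$ we have $u_{i'}\ge u_i$, since otherwise replacing $i'$ by $i$ would improve $M$. By right-continuity, the threshold price of $i'$ in $M$ is at least $u_i\ge\varphi_i$. The map $i\mapsto i'$ is injective, so these buyers also contribute at most $Q$. The benchmark revenue is therefore at most $2Q$. ∎

### A.5 Proof of Theorem 4.5

We use Myerson's theorem [15] in the following form. Let $\Phi_i$ be the ironed virtual value. This is the nondecreasing function for which $q\mapsto\int_{-\ln q}^\infty\Phi_i(s)e^{-s}ds$ is the least concave majorant of $q\mapsto q\,v_i(-\ln q)$. Put $Z_J=\sum_{i\in J}\Phi_i(s_i)$. The rule that maximizes $\sum_{J\in F}Z_J$ over $F\in\mathcal F$, with fixed tie-breaking and threshold payments, is truthful and has expected budget
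$$P=\mathbb E\max_{F\in\mathcal F}\sum_{J\in F}Z_J.$$
By downward closure,
$$P\ge\sum_J\mathbb E\big[\mathbf 1\{J\in M(s)\}\,Z_J^+\big].\tag{5}$$

The *rounded mechanism* executes $J$ when $\lfloor s_J\rfloor\in D_J(s_{-J})$, and uses threshold payments. It is feasible and truthful as in A.4. Its region for $J$ contains $D_J+\mathbf 1$, so by (2) it retains $e^{-k}$ of every monotone objective.

To bound its deficit, fix $J$ and $s_{-J}$, and drop them from the notation. Let $\mathcal A$ be the set of minimal integer points of $D$. It is an antichain of nonnegative integer vectors, hence finite. The rounded region is $\bigcup_{a\in\mathcal A}O_a$, where $O_a=\{s:s\ge a\}$.

For $a\in\mathcal A$, $j\in J$ and $y\ge0$, define
$$Y_j(y)=\Phi_j(a_j+y)-v_j(a_j),\qquad G_j(y)=\int_y^\infty Y_j(u)e^{-u}du,\qquad \mu(a)=\max_j\sup_{y\ge0}G_j(y).$$
The majorant property gives
$$G_j(y)\ge e^{-y}\big(v_j(a_j+y)-v_j(a_j)\big)\ge0.\tag{6}$$

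**Step 1 (the deficit).** The thresholds of a union and an intersection of two up-sets are the minimum and the maximum of their thresholds. So (1) gives
$$B(U\cup O_a)-B(U)=B(O_a)-B(U\cap O_a).$$
Let $\nu=\sum_jv_j(a_j)\ge0$, so that $B(O_a)=e^{-|a|}\nu$. For an up-set $W\subseteq O_a$, the threshold $\tau_j$ is at least $a_j$, and it is finite only if $s_{-j}\ge a_{-j}$. By (6),
$$B(W)=\Pr[W]\,\nu+\sum_j\mathbb E\big[e^{-\tau_j}(v_j(\tau_j)-v_j(a_j))\big]\le e^{-|a|}\big(\nu+k\mu(a)\big).$$
Adding the sets $O_a$ one at a time yields
$$-B\Big(\bigcup_{a\in\mathcal A}O_a\Big)\le k\sum_{a\in\mathcal A}e^{-|a|}\mu(a).\tag{7}$$

**Step 2 (profit near the axes through $a$).** Let $\xi$ be a vector of independent standard exponentials indexed by $J$. Define the tubes $\mathcal T_i=\{\xi\ge0:\sum_{j\ne i}\xi_j\le5k\}$ and their union $\mathcal T$. Put
$$\gamma(a)=\mathbb E\Big[\mathbf 1_{\mathcal T}(\xi)\Big(\sum_jY_j(\xi_j)\Big)^+\Big].$$
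We claim that $\mu(a)\le4k\gamma(a)$.

Write $\mu,\gamma$ for these two quantities. Let $g=\max_j\sup_{y\ge k}G_j(y)$ and $\varepsilon=1/(4k)$. By the Chernoff bound, a sum of at most $k$ standard exponentials exceeds $4k$ with probability at most $2^ke^{-2k}\le\varepsilon$. In particular, $\Pr[\mathcal T_i]\ge1-\varepsilon$.

For $j\ne i$, let $S$ be the sum of the coordinates of $\xi$ other than $i$ and $j$. Then
$$\mathbb E[Y_j(\xi_j)\mathbf 1_{\mathcal T_i}]=\mathbb E\big[\mathbf 1\{S\le5k\}\big(G_j(0)-G_j(5k-S)\big)\big]\ge-(g+\varepsilon\mu).$$
The event $\mathcal T_i$ does not depend on $\xi_i$. Integrating $\sum_jY_j$ over $\mathcal T_i\cap\{\xi_i\ge y\}$ therefore gives, for all $i$ and all $y\ge0$,
$$\gamma\ge(1-\varepsilon)G_i(y)-e^{-y}(k-1)(g+\varepsilon\mu).\tag{8}$$

First take the supremum in (8) over $i$ and $y\ge k$. Since $(k-1)e^{-k}\le1/7$ and $\varepsilon\le1/8$, we get $\gamma\ge\frac78g-\frac17(g+\varepsilon\mu)$. Hence $g\le2\gamma+\varepsilon\mu$.

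Now take the supremum over $i$ and $y\ge0$, and substitute this bound on $g$:
$$\gamma\ge(1-\varepsilon)\mu-(k-1)(2\gamma+2\varepsilon\mu).$$
Thus $(2k-1)\gamma\ge(1-(2k-1)\varepsilon)\mu\ge\mu/2$, which proves the claim.

**Step 3 (bounded overlap).** At $s=a+\xi$ we have $Z=\nu+\sum_jY_j(\xi_j)\ge\sum_jY_j(\xi_j)$. So
$$e^{-|a|}\gamma(a)\le\mathbb E\big[\mathbf 1\{s-a\in\mathcal T\}Z^+\big].$$
Fix $s$ and $i$. Since $\mathcal A$ is an antichain, each $a\in\mathcal A$ is determined by $a_{-i}$. If $s-a\in\mathcal T_i$, then $\lfloor s_{-i}\rfloor-a_{-i}$ is a nonnegative integer vector with sum at most $5k$. There are at most $\binom{6k-1}{k-1}\le2^{6k-1}$ such vectors. Also, $s-a\in\mathcal T$ implies $s\in D$. Hence
$$\sum_{a\in\mathcal A}e^{-|a|}\gamma(a)\le k\,2^{6k-1}\,\mathbb E[\mathbf 1_DZ^+].$$

**Step 4 (the lottery).** Combine this with (7) and Step 2, average over $s_{-J}$, sum over $J$, and apply (5). The rounded mechanism has expected deficit at most $C_kP$, where $C_k=2k^364^k$.

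Run the rounded mechanism with probability $1/(1+C_k)$, and Myerson's mechanism otherwise. The expected budget is nonnegative. Since weights are nonnegative, every monotone objective retains a fraction of at least $e^{-k}/(1+C_k)$. This is at least $e^{-7k}$ for $k\ge2$. ∎

### A.6 Proof of Propositions 5.1 and 5.2

For Proposition 5.1(a), let $v_i(s)=\min(s,2L)-L/k$. The deal is covered exactly when $|s|\ge L$. The virtual value is $\varphi_i(s)=s-1-L/k$ for $s<2L$, and $2L-L/k$ otherwise.

Let $X$ indicate trade. The expected budget is at most $\mathbb E[X\sum_i\varphi_i]$ [15]. If the budget is nonnegative, then
$$\mathbb E[X]\le\mathbb E\Big[\Big(1+\sum_i\varphi_i\Big)^+\Big]\le\mathbb E\big[(|s|-L-k+1)^+\big]+ke^{-2L}.\tag{9}$$
As $y\to\infty$, both $\Pr[|s|\ge y]$ and $\mathbb E[(|s|-y)^+]$ are asymptotic to $y^{k-1}e^{-y}/(k-1)!$. So the right side of (9), divided by $\Pr[|s|\ge L]$, tends to $e^{-(k-1)}$ as $L\to\infty$.

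For (b), take $k=2$, $K>\max(1,2L)$ and $\alpha=1/K$. There is one buyer, with value $K+\min(s_1,2L)$. The cost is $(1-\alpha)(K+L-\min(s_2,2L))$. The lowest reserve allowed to the naïve scheme sells whenever $|s|\ge L$, and we may raise it to at least $K$ without losing sales. So $J^N\ge\Pr[|s|\ge L]$.

As $K\to\infty$ with $L$ fixed, the virtual value minus the virtual cost tends uniformly to $1+\varphi_1+\varphi_2$. The profit of any mechanism is therefore at most the middle term of (9) plus $o(1)$. Taking $L$ large and then $K$ large proves (b).

For Proposition 5.2, let the only buyer have value $1$. Let the cost be $1-\alpha\eta$, where $\eta\in[\delta,1]$ and $\Pr[\eta\ge y]=\delta/y$ on this interval. With the cost observed, the exchange sells at price $1$ and pays the cost, which is at least $1-\alpha$. It earns $\alpha\,\mathbb E[\eta]=\alpha\delta(1+\ln(1/\delta))$. With a private cost, a posted price to the seller is optimal [15], and every posted price earns at most $\alpha\delta$. Let $\delta\to0$. ∎

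### A.7 Proof of Theorem 6.1

A seller's lump sum is fixed before she reports, and the auctions do not depend on the account. So truthfulness and the cost guarantee follow from Theorem 4.2.

The account equals total payouts minus $1-\alpha$ times total revenue. It is at least $(1-\alpha)H$ before each auction, so it is nonnegative after each auction. This is the prefix constraint.

Let $S_t=\sum_{u\le t}((1-\alpha)x_u-p_u)$, with $S_0=0$. By induction, the lump sums paid through period $t$ total $(1-\alpha)H+\max_{u<t}S_u$. The total profit is therefore at least
$$\alpha\sum_{t=1}^Tx_t-H-\max_{0\le u\le T}(S_u-S_T).$$
The increments of $S$ are independent and lie in $[-H,H]$. By Step 3 of A.3 they have nonnegative mean, so centering them can only increase the last maximum.

Read backward from $T$, the centered sums form a martingale whose final variance is at most $H^2T$. By Doob's $L^2$ inequality [7], its expected maximum is at most $2H\sqrt T$. Finally, $\alpha\,\mathbb E[x_t]\ge J^N/e^2$ by Theorem 4.2. ∎
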